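# The Computational Lifespan of a Secret Block Structure with Short Blocks over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secret block structure protocol of Ferreira Da Costa, Li, and Mitra conceals block-sparse messages sent over a public linear channel, but it comes with no guarantee once its key is reused. The number of transmissions that the key withstands against efficient eavesdroppers is studied for blocks of length $n^{o(1)}$, a polynomially small activation probability $p$, and noisy incoherent channels with $n$ inputs, at least $n^{1/2+\Omega(1)}$ outputs, and diverging redundancy. Under a partite planted biclique hypothesis, this lifespan is shown to be $p^{-2+o(1)}$. The conjecture of Brennan and Bresler at edge density $1/2$, taken against non-uniform algorithms, suffices when the noise exceeds a polylogarithmic level. The same conjecture at density $n^{-o(1)}$ suffices for bounded symbols at any fixed noise level. For BPSK symbols and blocks long enough to be decoded, coding turns this guarantee into semantic security over any prescribed polynomial number of transmissions from one initial key. Finally, for Gaussian symbols and a fixed noise variance $\sigma^2$, an efficient attack with exponent $1+\min\{1,\sigma^2\}$ in place of $2$ is given. This exponent is proved, unconditionally, to be optimal among statistical query eavesdroppers.

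## I. Introduction

Physical layer security seeks to obtain privacy from the way signals are transmitted [3]. Compressed sensing is a natural tool for this purpose, since an underdetermined linear system can be solved only with prior knowledge. Most existing schemes keep the sensing matrix secret [4], and those with the strongest guarantees renew it at every transmission, typically from an external keystream [5], [6]. Dean and Goldsmith [7] proposed instead to base the privacy of a MIMO link on lattice problems, using a precoder matched to the legitimate channel.

Ferreira Da Costa, Li, and Mitra [1], following [2], introduced a protocol in which the matrix is public and is not chosen by the transmitter. The secret is a partition of the inputs into blocks that switch on and off together. For a single transmission, they argue privacy from the failure of unstructured sparse recovery. For a reused key, they give an attack based on fourth-order moments and numerical evidence that it is nearly optimal. They leave open the trade-off between the communication rate and the lifespan of the key. An attack only bounds this lifespan from above. To rely on the protocol, its users need a lower bound that covers every feasible attack.

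Such bounds are usually obtained by reduction from a well-studied average-case problem. Planted clique has served this purpose in cryptography [8], [9] and in statistics [10]–[14]. The known reductions hide a small structure among many coordinates that carry no signal. Here, every coordinate belongs to a block, so a reduction that does not know one block cannot generate the others. Kothari, Vempala, Wein, and Xu [15] met the same difficulty for planted coloring, where their reduction requires that part of the vertices remain uncovered.

### A. Key Reuse in Linear Inverse Problem Based Privacy

A transmitter (Alice) sends $x_1,\dots,x_L\in\mathbb R^n$, and an eavesdropper (Eve) observes the snapshots
$$y_\ell=Ax_\ell+\sigma w_\ell,\qquad \ell=1,\dots,L, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is fixed and the $w_\ell$ are independent standard Gaussian vectors. Eve knows $A$, $\sigma$, and the protocol. The channel of the legitimate receiver (Bob) obeys the same assumptions and may be identical to hers.

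The inputs are secretly split into $r$ blocks of length $d=n/r$, each active with probability $p$. As in [1], $\beta=m/(pn)$ is the redundancy parameter. The following assumptions hold throughout, as $n\to\infty$.

- **(A1)** $p=n^{-a}$ for a fixed $a\in(0,1)$, and $2\le d=n^{o(1)}$.
- **(A2)** $\beta\to\infty$, $\ n^{1/2+c_0}\le m\le n$ for a fixed $c_0>0$, and $0<\sigma\le n^{o(1)}$.
- **(A3)** With $M=A^{\mathsf T}A$, we have $\|A\|_2^2=O(n/m)$ and $\vartheta:=\|M-I\|_{\max}\le m^{-1/2}n^{o(1)}$.

A matrix with i.i.d. $\mathcal N(0,1/m)$ entries satisfies (A3) with high probability. For large $n$ and every $S\subseteq[n]$, the assumptions give
$$\|M_{SS}-I\|_2\le|S|\vartheta,\qquad d\vartheta\le n^{-1/4},\qquad d\vartheta^2n/m=o(1). \tag{2}$$

### B. Contributions and Paper Organization

Section II states the privacy guarantees. They assume a partite planted biclique hypothesis, at an edge density set by the ratio of the peak symbol amplitude to the noise level. Theorem 4 shows that no efficient eavesdropper learns the key or the messages from $p^{-2+\epsilon}$ snapshots. Theorem 5 shows that, with BPSK symbols and blocks long enough for Bob to decode, a coded version of the protocol is semantically secure and can carry its own next key. The secure channel of [1] is then needed only once.

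Section III gives the attacks. Proposition 6 recovers the partition from $p^{-2-\epsilon}$ snapshots, which matches Theorem 4. By comparison, the bound in [1] asks for at least $d(n/m)^4$ snapshots, or $p^{-4+o(1)}$ when $\beta=n^{o(1)}$. Theorem 8 shows that, at a fixed noise level, the tail of the symbols determines the exponent for statistical query eavesdroppers.

Section IV presents the reduction. Its main idea is that the cyclic shifts of one partite biclique tile a set of coordinates exactly. Since snapshots are independent, each can use a different shift, and a random relabeling conceals the cyclic structure. This uses the bipartite nature of the problem and does not settle the graph question of [15]. Section V concludes.

Several tools are borrowed. Rejection kernels and Gaussian cloning come from [11]–[13], and the partite promise from [14]. Amplifying an advantage inside a larger instance is in the spirit of [19], and the product lemma of Appendix A is a standard XOR-type argument [20]. Statistical query bounds for bicliques originate in [16]; see [17] for several disjoint bicliques. The exponent of Theorem 8 corresponds, for Gaussian symbols, to the detection boundary of sparse variance mixtures [18].

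### C. Notations

We write $[n]=\{1,\dots,n\}$. The columns of $A$ indexed by $S$ form $A_S$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The mean of $f$ under a measure $P$ is $Pf$. Logarithms are natural, and an event is *negligible* if its probability is $n^{-\omega(1)}$.

An algorithm is *efficient* if it is randomized and runs in polynomial time with polynomial-size advice, which may include $A$. As is customary in Gaussian reductions, rounding of real numbers is ignored. The *advantage* of a test is the absolute difference between its acceptance probabilities in two experiments.

## II. Privacy with a Reused Block Structure

### A. Alice's Encoding

The key is a uniformly random bijection $\pi:\{0,\dots,r-1\}\times[d]\to[n]$, and block $q$ is $\{\pi(q,j):j\in[d]\}$. Alice sends
$$x_\ell(\pi(q,j))=s_{\ell q}\,\xi_{\ell qj}. \tag{3}$$
The *activities* $s_{\ell q}$ are i.i.d. Bernoulli$(p)$ and are private to Alice. Unless stated otherwise, the *symbols* $\xi_{\ell qj}$ are i.i.d. copies of a variable $\xi$ whose law is fixed, symmetric, sub-Gaussian, efficiently sampleable, and of unit variance. We write $X=[x_1,\dots,x_L]$, and call an entry *active* if its block is active in that snapshot.

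With Gaussian or BPSK symbols, this is the signal model of [1]. We also keep the order within each block secret, which does not change the key length to first order.

### B. Bob's Decoding

Consider one snapshot and its matched filter output $u=A^{\mathsf T}y$. For $S\subseteq[n]$,
$$u_S=x_S+e_S+\sigma M_{SS}^{1/2}g,\qquad e=(M-I)x,$$
where $g$ is standard Gaussian and independent of $x$. The next two statements are proved in Appendix D. They hold uniformly in the key and in $S$, and also when some blocks are kept silent.

**Lemma 1 (Interference).** *For fixed $\eta>0$ and $|S|\le d$, the event $\|e_S\|_2^2>\eta(|S|+\log n)$ is negligible.*

**Proposition 2 (Success of Bob's decoding).** *Suppose that $d/((1+\sigma^4)\log n)\to\infty$. Let $|S|=d$, and let $\omega_S$ be the fraction of active entries in $S$. For fixed $\eta>0$, the event $\big|\,\|u_S\|_2^2/d-\sigma^2-\omega_S\big|>\eta$ is negligible.*

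Bob therefore finds the active blocks by comparing their average energies with $\sigma^2+1/2$. He then reads their symbols through noise of variance $\sigma^2+o(1)$.

### C. Privacy Guarantees under Multiple Snapshots

**Definition 3 (Partite planted biclique).** Consider a binary matrix with $L_1$ columns and $N=Rd$ rows, indexed by $V=\mathbb Z_R\times[d]$. In the *null* case, its entries are i.i.d. Bernoulli$(\gamma)$. In the *planted* case, we also draw a uniform $K\in\mathbb Z_R^d$ and a uniform set of $t$ columns. The entries of those columns in the rows $(K_j,j)$, $j\in[d]$, are then set to one.

The hypothesis $\mathsf{BPC}(\gamma)$ is the following. Suppose that $N$ and $L_1$ lie between fixed positive powers of $n$, and that $d\le N^{1/2-c}$ and $t\le L_1^{1/2-c}$ for a fixed $c>0$. Then no efficient test has both error probabilities tending to zero along an infinite sequence of $n$.

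At $\gamma=1/2$, this is the $k$-BPC conjecture of Brennan and Bresler [14, Conjecture 2.3], taken against non-uniform algorithms. At $\gamma=n^{-o(1)}$ it is a stronger assumption. For ordinary planted clique, densities as low as $2^{-\log^{0.99}n}$ are assumed in [9], and such densities are supported by statistical query bounds [16]; see the discussion in [12].

Let $b$ be a *peak level*, meaning that $\mathbb P(|\xi|>b)\le n^{-4}$. We need a density $\gamma\le1/2$ such that
$$\log(1/\gamma)\ \ge\ 2(b/\sigma)^2+6(b/\sigma)\sqrt{\log n}. \tag{4}$$
Two cases are of particular interest.

1. The density $\gamma=1/2$ is admissible if $\sigma\ge9b\sqrt{\log n}$. This covers BPSK symbols when $\sigma\ge9\sqrt{\log n}$, and Gaussian symbols when $\sigma\ge27\log n$. Proposition 2 still applies with blocks of polylogarithmic length if $\sigma$ is polylogarithmic.
2. For bounded symbols and any fixed $\sigma>0$, however small, a density $\gamma=e^{-O(\sqrt{\log n})}$ is admissible.

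**Theorem 4 (Privacy under key reuse).** *Assume (A1)–(A3), and $\mathsf{BPC}(\gamma)$ for a density satisfying (4). Fix $\epsilon\in(0,1)$, and let $L\le p^{-2+\epsilon}$ and $R=\lceil p^{-\epsilon/8}\rceil$. The following hold for every efficient eavesdropper.*

*(i) (Covertness.) Consider a group of $R$ blocks, with union $H$. Let the symbols be any fixed array whose entries in this group lie in $[-b,b]$. Give Eve the set $H$, all the symbols, and the key and activities outside the group. For large $n$, she distinguishes the true snapshots from snapshots in which the group stays silent with advantage at most $1/R$.*

*(ii) (Key.) Given a uniformly random coordinate, she finds another coordinate of the same block with probability $o(1)$.*

*(iii) (Messages.) If she outputs a set $F\subseteq[n]\times[L]$ with $\mathbb E|F|=O(npL)$, then $F$ contains $o(npL)$ active entries in expectation. Moreover, any estimate $\widehat X$ she outputs satisfies $\mathbb E\|\widehat X-X\|_{\mathsf F}^2\ge(1-o(1))\,\mathbb E\|X\|_{\mathsf F}^2$.*

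The proof is given in Section IV. Some hardness assumption is unavoidable. Take $d$ as in Proposition 2 and $L\ge p^{-1-\epsilon'}$, and call a $d$-subset of $H$ *loud* when its average energy exceeds $\sigma^2+1/2$. A transmitting block is loud with probability at least $p/2$, whereas a subset of a silent group is loud with negligible probability. Since $pL\gg d\log n$, a Chernoff bound and a union bound over the $n^d$ subsets show that exhaustive search defeats (i).

### D. Communicating from a Single Key

During $p^{-2+\epsilon}$ snapshots, Alice sends about $np^{-1+\epsilon}$ symbols, while a key costs at most $n\log_2n$ bits. She thus has room to send the next key through the protocol itself.

**Theorem 5 (Semantic security from one key).** *Assume (A1)–(A3), BPSK symbols, $d/((1+\sigma^4)\log n)\to\infty$, and $\mathsf{BPC}(\gamma)$ for a density satisfying (4) with $b=1$. Fix $\epsilon\in(0,1)$ and $C>0$. There is an efficient coding scheme for (3), using one initial key and a public table of random signs, that runs for up to $n^C$ epochs of $\lfloor p^{-2+\epsilon}\rfloor$ snapshots and has the following properties.*

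1. *It carries $\Omega\big(pn/(1+\sigma^2)\big)$ message bits per snapshot, with a constant depending on $a$, $\epsilon$, and $C$.*
2. *For large $n$, Bob decodes all messages with probability at least $1-n^{-C}$.*
3. *For any two message sequences, every efficient eavesdropper distinguishes the entire transcripts with advantage at most $n^{-C}$, for large $n$.*

The scheme is described and analyzed in Appendix A. It uses only error-correcting codes and XOR secret sharing. Its secrecy comes from the block structure and the channel noise.

## III. Efficient Eavesdropping

### A. Eavesdropping via Fourth-Order Cumulants

Let $u_\ell=A^{\mathsf T}y_\ell$. Its covariance $\Gamma=pM^2+\sigma^2M$ is known to Eve. With $B=(1+\sigma)\log n$, she computes
$$\widehat\kappa_{ij}=\frac1L\sum_{\ell=1}^L\min\{u_{\ell i}^2u_{\ell j}^2,B^4\}-\Gamma_{ii}\Gamma_{jj}-2\Gamma_{ij}^2 ,$$
and places $i\ne j$ in the same block when $\widehat\kappa_{ij}>p/2$. This is an entrywise version of the fourth-order method of [1].

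**Proposition 6 (Cumulant attack).** *Assume (A1)–(A3) and $L\ge p^{-2-\epsilon}$ for a fixed $\epsilon>0$. The rule above recovers the partition exactly, outside a negligible event.*

The proof is in Appendix B. Call *lifespan* the largest $L$ for which conclusion (ii) of Theorem 4 holds.

**Corollary 7 (Lifespan).** *Under (A1)–(A3) and $\mathsf{BPC}(\gamma)$ for a density satisfying (4), the lifespan is $p^{-2+o(1)}$.*

In this regime, fourth-order statistics are optimal in the exponent among all efficient attacks. Halving the number of symbols per snapshot roughly corresponds to quadrupling the lifespan.

### B. Eavesdropping via Coincident Peaks

For Gaussian symbols and a fixed $\sigma$, condition (4) forces a polynomially small density, and Theorem 4 gives no guarantee. This reflects a real weakness: rare large symbols reveal their block. Suppose that the *tail variance*
$$v=\lim_{z\to\infty}\frac{z^2}{-2\log\mathbb P(|\xi|>z)}$$
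exists. It equals $1$ for Gaussian symbols and $0$ for bounded ones. Define
$$\Lambda=1+\min\{1,\sigma^2/v\},$$
with $\Lambda=2$ when $v=0$.

A *statistical query* eavesdropper [16] adaptively submits functions $\phi:\mathbb R^m\to[0,1]$, which may depend on $A$ and need not be efficiently computable. If $\bar\phi$ is the mean of $\phi(y)$ under the true key, a *valid oracle* returns $\bar\phi$ up to an error of
$$\max\Big\{1/L,\ \sqrt{\bar\phi(1-\bar\phi)/L}\Big\}.$$
This models attacks built from empirical averages over $L$ snapshots.

**Theorem 8 (Tail law).** *Assume (A1)–(A3) with $\sigma>0$ fixed and symbols of tail variance $v$. Fix $\epsilon>0$.*

*(a) If $L\ge p^{-\Lambda-\epsilon}$, a polynomial-time attack recovers the partition outside a negligible event. It can be run with $O(n^2)$ statistical queries.*

*(b) If $L\le p^{-\Lambda+\epsilon}$, there is a valid oracle against which every statistical query eavesdropper making polynomially many queries fails. Given a uniformly random coordinate, she finds another coordinate of its block with probability $o(1)$.*

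The proof, in Appendix C, uses no hardness assumption. When $v>\sigma^2$, the attack counts how often two matched filter outputs are large at the same time. With Gaussian symbols, a clean channel thus brings the exponent close to $1$. With bounded symbols, the exponent stays at $2$ for every fixed noise level.

## IV. Reduction from Planted Biclique

Let $\epsilon$, $L$, and $R$ be as in Theorem 4, and set
$$N=Rd,\quad \rho=Rp,\quad L_1=\lceil p^{-2+\epsilon/2}\rceil,\quad t=\lceil\rho L_1\rceil,\quad J=\lceil p^{-\epsilon/3}\rceil .$$
Then $t/\sqrt{L_1}=O(p^{\epsilon/8})$ and $d=N^{o(1)}$, so $\mathsf{BPC}(\gamma)$ applies to these parameters. Moreover,
$$JL/L_1\to0,\qquad JL\rho^2\to0,\qquad J/R^2\to\infty,\qquad N\le n^{1/8+o(1)} . \tag{5}$$
Put $\tau=\sigma/\sqrt2$ and $\mu=b/\tau$, and let $\mathbf 1_K\in\mathbb R^V$ be the indicator of the rows $(K_j,j)$.

### A. Simulating the Protocol

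The first step is standard and is proved in Appendix D.

**Lemma 9 (Gaussian columns).** *An efficient map turns a biclique instance into $J$ batches of $L$ pairs of vectors. In the null case, and in the planted case for each $K$, their joint law is within $o(1)$ in total variation of that of*
$$W_\ell^{(c)}=\mu\chi_\ell\mathbf 1_K+g_\ell^{(c)},\qquad c=1,2 .$$
*Here the $g_\ell^{(c)}$ are independent standard Gaussian vectors. The $\chi_\ell$ are i.i.d. Bernoulli$(\rho)$ in the planted case and zero in the null case.*

The second step creates $R$ hidden blocks from one. Identify $V$ with the labels $(q,j)$ of blocks $0,\dots,R-1$. Draw a uniformly random bijection $\pi_0$ from all labels to $[n]$, and let $H=\pi_0(V)$. Define a key, unknown to the simulator, by
$$\pi(q,j)=\pi_0(q+K_j,\,j)\ \text{ on }V,\qquad \pi=\pi_0\ \text{ elsewhere}, \tag{6}$$
with addition modulo $R$. For each fixed $K$, the key $\pi$ is uniformly distributed, and its first $R$ blocks tile $H$.

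Take one copy $W_1,\dots,W_L$ from a batch, and symbols in $[-b,b]$ for the group. Draw independent uniform shifts $q_\ell\in\mathbb Z_R$, and define $z_\ell\in\mathbb R^H$ by
$$z_\ell(\pi_0(h,j))=\frac{\xi_{\ell q_\ell j}}{\mu}\,W_\ell(h-q_\ell,\,j)+\Big(\tau^2-\frac{\xi_{\ell q_\ell j}^2}{\mu^2}\Big)^{1/2}g'_{\ell hj}, \tag{7}$$
where the $g'_{\ell hj}$ are fresh standard Gaussians.

**Lemma 10 (Tiling).** *We have $z_\ell=(x_\ell)_H+\tau g_\ell$, where $x_\ell$ follows (3) with the key (6) and the activities $s_{\ell q}=\chi_\ell\mathbf 1\{q=q_\ell\}$. The standard Gaussian vectors $g_\ell$ are independent of one another and of the key, symbols, and activities. In the planted case, the law of $(s_{\ell q})_{q\in\mathbb Z_R}$ is within $\rho^2$ of Bernoulli$(p)^{\otimes R}$ in total variation.*

*Proof.* Condition on everything except the Gaussian variables. The entries of (7) are then independent with variance $\tau^2$. The mean of entry $(h,j)$ is $\chi_\ell\xi_{\ell q_\ell j}$ if $h=q_\ell+K_j$, and zero otherwise. By (6), the former entry is the coordinate $\pi(q_\ell,j)$.

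In the planted case, the activity vector equals each unit vector with probability $\rho/R=p$, and vanishes otherwise. This law exceeds the product law only at the unit vectors, by a total of $Rp\,(1-(1-p)^{R-1})\le\rho^2$. ∎

The last step passes these coordinates through the channel.

**Lemma 11 (Embedding).** *Let $\tau/\sigma<1$ be fixed, $|H|\le n^{1/5}$, and $n$ be large. Suppose that $z=x_H+\tau g$, where $g$ is standard Gaussian and independent of $x$. With a fresh standard Gaussian $w'$, the vector*
$$y=A_Hz+A_{H^c}x_{H^c}+(\sigma^2I-\tau^2A_HA_H^{\mathsf T})^{1/2}w'$$
*has law $\mathcal N(Ax,\sigma^2I)$ given $x$.*

*Proof.* By (2), $\|A_H\|_2^2=1+o(1)$, so the square root exists. The two noise covariances add up to $\sigma^2I$. ∎

The simulator knows the key outside $H$ and generates $x_{H^c}$ itself. For i.i.d. symbols, it draws them and aborts if one in the group exceeds $b$, which has probability $o(1)$ over all batches. By (5) and Lemma 10, replacing the activities in all batches by i.i.d. ones also costs $o(1)$ in total variation.

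We may therefore assume the following. In the planted case, given $K$, the batches yield independent transcripts of the protocol. In the null case, they yield independent transcripts in which the group is silent.

### B. Proof of Theorem 4

For an array $\boldsymbol\xi$ of group symbols, let $\mathcal P_{\boldsymbol\xi}$ be the law of the $N\times L$ matrix $[(x_\ell)_H+\tau g_\ell]_\ell$. Here the activities are i.i.d., and the labels $V$ are placed on the $N$ rows by a uniform bijection. Let $\mathcal Q$ be the law of the noise alone.

**Proposition 12 (A group looks like noise).** *Under the assumptions of Theorem 4, every efficient test $f$ with values in $[0,1]$ satisfies $|\mathcal P_{\boldsymbol\xi}f-\mathcal Qf|\le1/R$ for large $n$. This holds uniformly over arrays with entries in $[-b,b]$ and over tests of a given polynomial size.*

*Proof.* Otherwise, take an offending test and array as advice for infinitely many $n$. Apply (7) to each batch with a fresh bijection. This yields $J$ independent samples of $\mathcal P_{\boldsymbol\xi}$ in the planted case, and of $\mathcal Q$ in the null case. Accept if the average of $f$ differs from $\mathcal Qf$ by more than $1/(2R)$. By Hoeffding's inequality, both errors are at most $2e^{-J/(2R^2)}+o(1)\to0$. This contradicts $\mathsf{BPC}(\gamma)$. ∎

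*Proof of (i).* By Lemma 11, Eve's view in the two experiments is the same efficient randomized function of a sample of $\mathcal P_{\boldsymbol\xi}$ or of $\mathcal Q$. Proposition 12 applies.

The simulator cannot check Eve's answers in (ii) and (iii), because it does not know $K$. It checks instead whether they are reproducible. In both proofs, let $i=\pi_0(0,1)=\pi(-K_1,1)$. Relabeling blocks and positions preserves the law of the protocol, so in the planted case $i$ behaves as a uniformly random coordinate.

*Proof of (ii).* Suppose that Eve succeeds with probability at least $\eta>0$ for infinitely many $n$. Run her on $J'=\lceil d\log n\rceil$ batches, each with a fresh $\pi_0$, and record the preimage under $\pi_0$ of each answer. Accept if some element of $V$ is recorded twice.

In the planted case, a correct answer is recorded as one of the $d-1$ elements $(K_j-K_1,j)$, $j\ge2$. With probability $1-o(1)$, at least $d$ answers are correct, and the test accepts.

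In the null case, given $H$ and $i$, Eve's view is independent of how $\pi_0$ arranges the rest of $V$. Each element of $V$ is thus recorded with probability at most $1/(N-1)$ in each run. The test accepts with probability at most $J'^2/(N-1)\to0$. This contradicts $\mathsf{BPC}(\gamma)$.

*Proof of (iii).* Suppose that, for infinitely many $n$, we have $\mathbb E|F|\le CnpL$ and $F$ contains at least $\eta npL$ active entries in expectation. We may assume $pL\ge1$, by otherwise applying Eve to $\lceil1/(pL)\rceil$ consecutive segments of a longer transcript. We may also assume that she first shuffles the snapshots at random.

Let $T$ be the set of times at which the block of $i$ is active, so that $\mathbb E|T|^2\le2(pL)^2$. Let $F_i=\{\ell:(i,\ell)\in F\}$, replaced by the empty set whenever $|F_i|>C'pL$. In the planted case, this replacement has probability at most $C/C'$. By the Cauchy–Schwarz inequality, a large constant $C'$ ensures that $\mathbb E|F_i\cap T|\ge\eta pL/2$.

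Simulate two transcripts from the two copies in a batch, with the same shifts $q_\ell$ and otherwise independent randomness. They produce two sets $F^{(1)}$ and $F^{(2)}$, each a copy of $F_i$.

In the null case, these sets are independent, exchangeable in time, and of size at most $C'pL$. They intersect with probability at most $C'^2p^2L\le C'^2p^\epsilon$.

In the planted case, they are i.i.d. given $K$ and the group's activities, which determine $T$. Let $f_\ell$ be the conditional probability that $\ell\in F^{(1)}$, and let $Z=|F^{(1)}\cap F^{(2)}\cap T|$. Then
$$\mathbb EZ=\mathbb E\sum_{\ell\in T}f_\ell^2\ \ge\ \frac{\big(\mathbb E\sum_{\ell\in T}f_\ell\big)^2}{\mathbb E|T|}\ \ge\ \frac{\eta^2pL}{4},\qquad \mathbb EZ^2\le2(pL)^2 .$$
Hence $\mathbb P(Z>0)\ge\eta^4/32$ for every $K$. The test that accepts when the two sets intersect in at least one of $\lceil\log n\rceil$ batches has vanishing errors. This contradicts $\mathsf{BPC}(\gamma)$.

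For the last claim, note that $\mathbb E\|X\|_{\mathsf F}^2=npL$. An estimate with error at most $npL$ has $\mathbb E\|\widehat X\|_{\mathsf F}^2\le4npL$. Fix $\theta>0$, and let $F$ be the set of entries of $\widehat X$ exceeding $\theta$ in magnitude. Then $\mathbb E|F|=O(npL)$, so $F$ contains $o(npL)$ active entries in expectation. By the Cauchy–Schwarz inequality and $\mathbb E\xi^4<\infty$, those entries carry $o(npL)$ of the expected energy. Every other active entry contributes an error of at least $(|\xi|-\theta)_+^2$. Therefore
$$\mathbb E\|\widehat X-X\|_{\mathsf F}^2\ge npL\big(\mathbb E(|\xi|-\theta)_+^2-o(1)\big).$$
Letting $\theta\to0$ completes the proof. ∎

## V. Conclusions and Future Work

Under (A1)–(A3) and a planted biclique hypothesis at a density satisfying (4), a secret block structure withstands $p^{-2+o(1)}$ transmissions against efficient eavesdroppers. With BPSK symbols and decodable blocks, this is enough for the protocol to renew its own key and achieve semantic security. The results also suggest a design rule: limit the peak amplitude, since Gaussian symbols shorten the lifespan whenever $\sigma<1$ is fixed.

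Several questions remain open. For Gaussian symbols at a fixed noise level, our lower bound covers only statistical query eavesdroppers. The analysis is asymptotic, relies on channel noise, and does not cover blocks of polynomial length. It would also be desirable to obtain Theorem 4 from the ordinary planted clique conjecture.

## Appendix A: Proof of Theorem 5

Let $L=\lfloor p^{-2+\epsilon}\rfloor$ and $R=\lceil p^{-\epsilon/8}\rceil$. The constants $C_1$ and $G$ below are taken large in terms of $a$, $\epsilon$, and $C$.

*a) Coding within a block.* Let $k=\lceil2\log_2n\rceil$ and $n_0=\lceil C_1(1+\sigma^2)\log n\rceil$. By the Gilbert–Varshamov bound, there is a binary code of length $n_0$ with $2^k$ words and minimum distance at least $n_0/4$.

In each epoch, a block carries $\lfloor d/n_0\rfloor$ Reed–Solomon codewords over $\mathbb F_{2^k}$, of length $L$ and dimension $\lfloor pL/2\rfloor$. Their $\ell$th coordinates are encoded with the binary code, padded to length $d$, and multiplied by the public signs. This gives the symbols $\xi_{\ell q1},\dots,\xi_{\ell qd}$. Over the randomness of the table, the symbols of an epoch are i.i.d. BPSK.

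Bob finds the active blocks by Proposition 2 and decodes each binary word by maximum correlation. Let $S$ be the coordinates of such a word. By Lemma 1, $\|e_S\|_2^2\le n_0/16$ outside a negligible event. A competing word that differs on $D\subseteq S$, with $|D|\ge n_0/4$, can win only if $\sum_{i\in D}x_iu_i\le0$. This sum is at least $|D|/2$ plus a centered Gaussian of variance at most $2\sigma^2|D|$. The word error probability is thus at most
$$2^ke^{-n_0/(64\sigma^2)}+n^{-\omega(1)} .$$
Each block is active at least $pL/2$ times, except with probability $e^{-pL/8}$. In that case, erasure decoding recovers its $\Omega(dpL/(1+\sigma^2))$ bits. A union bound over words and epochs gives property 2.

*b) Coding across blocks.* Arrange the blocks into groups of $R$, and the groups into bundles of $G$. Leftover blocks carry no data. The payload of a bundle is split into $G$ uniformly random strings whose XOR is the payload, and each group carries one string.

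An epoch then carries $\Omega(npL/(1+\sigma^2))$ bits. Alice uses $\lceil n\log_2n\rceil$ of them for a fresh key for the next epoch. This is a vanishing fraction, which gives property 1.

*c) Security.* Fix the public table, and write $\Delta_{\boldsymbol\xi}=\mathcal P_{\boldsymbol\xi}-\mathcal Q$.

**Lemma 13 (Product bound).** *For fixed $G$ and large $n$, every efficient $f$ with values in $[-1,1]$ satisfies $|(\Delta_{\boldsymbol\xi_1}\otimes\dots\otimes\Delta_{\boldsymbol\xi_G})f|\le(4/R)^G$, with the same uniformity as in Proposition 12.*

*Proof.* For $G=1$, Proposition 12 gives the bound $2/R$. For the induction step, let $\delta=(4/R)^{G-1}$ and
$$f_1(Z)=(\Delta_{\boldsymbol\xi_2}\otimes\dots\otimes\Delta_{\boldsymbol\xi_G})f(Z,\cdot).$$
Treating $Z$ as advice gives $|f_1|\le\delta$. All the measures involved can be sampled efficiently, and $\delta/R$ is inverse polynomial. Sampling therefore yields an efficient estimate $\widehat f_1\in[-\delta,\delta]$ with $\mathbb E|\widehat f_1(Z)-f_1(Z)|\le\delta/R$ for every $Z$. The case $G=1$, applied to $\widehat f_1/\delta$, gives $|\Delta_{\boldsymbol\xi_1}f_1|\le2\delta/R+2\delta/R$. ∎

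Consider one bundle in one epoch, with a key independent of all payloads. Condition on the coordinate sets of its groups and on the key outside the bundle. Since $GN\le n^{1/5}$, Lemma 11 makes the transcript an efficient function of a sample from
$$\mathbb E\,\bigotimes_{h=1}^G(\mathcal Q+\Delta_{\boldsymbol\xi_h}),$$
where the expectation is over the $G$ strings.

Expand this product. A term containing a factor $\mathcal Q$ involves at most $G-1$ strings, whose joint law does not depend on the payload. Only the term bounded in Lemma 13 remains. Changing the payload of the bundle thus changes any efficient acceptance probability by at most $2(4/R)^G$.

Now replace the payloads by zeros, one bundle at a time, starting with the first epoch. When an epoch is reached, its key has already been erased from the preceding payload, so the previous bound applies. Doing this for both message sequences bounds the advantage by $4n^{C+1}(4/R)^G$. This is at most $n^{-C}$ for large $G$. ∎

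## Appendix B: Proof of Proposition 6

For $i\ne j$, the quantity $\kappa_{ij}=\mathbb Eu_i^2u_j^2-\Gamma_{ii}\Gamma_{jj}-2\Gamma_{ij}^2$ is a joint fourth cumulant. It is additive over the independent blocks, and the Gaussian noise does not contribute.

Block $q$ adds $s_q\alpha_{iq}$ to $u_i$, where $\alpha_{iq}=\sum_jM_{i,\pi(q,j)}\xi_{qj}$. Its contribution to $\kappa_{ij}$ is
$$p\,\mathbb E\alpha_{iq}^2\alpha_{jq}^2-p^2\big(\nu_{iq}\nu_{jq}+2(\mathbb E\alpha_{iq}\alpha_{jq})^2\big),\qquad \nu_{iq}=\mathbb E\alpha_{iq}^2 .$$
Since $\mathbb E\alpha_{iq}^4=O(\nu_{iq}^2)$, this contribution is $O(p\,\nu_{iq}\nu_{jq})$.

If $i$ is not in block $q$, then $\nu_{iq}\le d\vartheta^2$. Also, $\sum_q\nu_{jq}=(M^2)_{jj}=O(n/m)$. By (2), and symmetrically in $i$ and $j$, the blocks that do not contain both coordinates contribute $o(p)$ in total.

If block $q$ contains both, then $\alpha_{iq}$ and $\alpha_{jq}$ are within $o(1)$ in $L^4$ of two independent symbols. That block contributes $p(1+o(1))$. Thus $\kappa_{ij}=p+o(p)$ within a block, and $\kappa_{ij}=o(p)$ across blocks.

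By Lemma 1, the event $|u_i|>B$ is negligible. As $\mathbb Eu_i^8=n^{O(1)}$, truncation changes the mean by $n^{-\omega(1)}$. Hoeffding's inequality bounds the probability of a sampling error above $p/4$ by $2\exp(-Lp^2/(8B^8))$, which is negligible. A union bound over pairs concludes. ∎

## Appendix C: Proof of Theorem 8

For $v'>v$, we have $\mathbb Ee^{\xi^2/(2v')}<\infty$. Moreover, $(z-\xi)^2/\tau^2+\xi^2/v'\ge z^2/(\tau^2+v')$ for any $\tau>0$. The density of $\xi+\tau g$ therefore satisfies
$$f_\tau(z)=O\big(e^{-z^2/(2(\tau^2+v'))}\big). \tag{8}$$

### A. The Attack

If $v\le\sigma^2$, then $\Lambda=2$ and Proposition 6 applies. Its averages can be replaced by statistical queries, since $B^4L^{-1/2}=o(p)$.

Suppose now that $v>\sigma^2$ and, without loss of generality, $\epsilon<1$. Set
$$\zeta=\sigma^2/v+\epsilon/2,\qquad \theta^2=\zeta(v+\sigma^2)\log(1/p).$$
Eve places $i\ne j$ in the same block if $\min\{|u_{\ell i}|,|u_{\ell j}|\}>\theta$ in a fraction at least $p^{1+\zeta+\epsilon/4}$ of the snapshots.

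By Lemma 1 and (2), for every fixed $\eta>0$, the pair $(u_i,u_j)$ is within $\eta\sqrt{\log n}$ of $(x_i+\sigma g_1,\,x_j+\sigma g_2)$ outside a negligible event. Here $g_1$ and $g_2$ are independent standard Gaussians, independent of $x$. This perturbation changes the exponents below by only $o(1)$.

At an active entry,
$$\mathbb P(|\xi+\sigma g|>\theta)=p^{\zeta/2+o(1)} .$$
The upper bound follows from (8). The lower bound follows by requiring $\xi>\theta v/(v+\sigma^2)$ and $\sigma g>\theta\sigma^2/(v+\sigma^2)$. At an inactive entry, the probability is
$$p^{\zeta(1+v/\sigma^2)/2+o(1)}\le p^{(1+\zeta)/2+\epsilon/4+o(1)} .$$

Two coordinates of the same block thus peak together with probability at least $p^{1+\zeta+o(1)}$. For different blocks, independence gives a probability of at most
$$\big(p^{1+\zeta/2}+p^{(1+\zeta)/2+\epsilon/4}\big)^2p^{o(1)}\le p^{1+\zeta+\epsilon/2+o(1)} .$$
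Finally, $Lp^{1+\zeta+\epsilon/4}\ge p^{-\epsilon/4}$. The Chernoff bound therefore separates the two cases for all pairs, and so does any valid oracle.

### B. The Lower Bound

The tolerance grows as $L$ decreases, so we may assume $\epsilon<\Lambda-1$. Let $\alpha=\Lambda-\epsilon/2\in(1,2)$ and $R=\lceil p^{-\epsilon/8}\rceil$. In this subsection, choose constants $\tau<\sigma$ and $v'>v$ such that $\alpha<1+\tau^2/v'$.

Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density and $\lambda=f_\tau/\varphi_\tau$. By (8),
$$C_\alpha=\int\lambda^{\alpha-1}f_\tau<\infty .$$
On $\mathbb R^V$, let $Q=\mathcal N(0,\tau^2I)$. Let $P_K$ have density $\Phi_K(z)=\prod_j\lambda(z(K_j,j))$ with respect to $Q$.

**Lemma 14 (Few blocks affect a query).** *For each fixed $c>0$, there is a sequence $E_n=n^{o(1)}$ with the following property. For every $\psi:\mathbb R^V\to[0,1]$, fewer than a fraction $n^{-c}$ of the $K\in\mathbb Z_R^d$ satisfy $P_K\psi>E_n(Q\psi)^{1-1/\alpha}$.*

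*Proof.* Let $\mathcal K\subseteq\mathbb Z_R^d$ have density at least $n^{-c}$, and let $\bar\Phi$ be the average of $\Phi_K$ over $\mathcal K$. By Hölder's inequality, the average of $P_K\psi$ over $\mathcal K$ is at most $(Q\bar\Phi^\alpha)^{1/\alpha}(Q\psi)^{1-1/\alpha}$. It therefore suffices to bound $Q\bar\Phi^\alpha$, which is the average over $K\in\mathcal K$ of $P_K\bar\Phi^{\alpha-1}$.

Fix $K$. Let $\omega_I$ be the fraction of $K'\in\mathcal K$ that agree with $K$ exactly on $I\subseteq[d]$, so that $\omega_I\le\min\{1,n^cR^{-|I|}\}$. Under $P_K$, the conditional mean of $\bar\Phi$ given the entries $z(K_j,j)$ is
$$\sum_I\omega_I\prod_{j\in I}\lambda(z(K_j,j)).$$
The map $x\mapsto x^{\alpha-1}$ is concave and subadditive. Hence
$$P_K\bar\Phi^{\alpha-1}\le\sum_I\omega_I^{\alpha-1}C_\alpha^{|I|}\le\sum_{j<j_0}(dC_\alpha)^j+\sum_{j\ge j_0}\big(dC_\alpha R^{-(\alpha-1)/2}\big)^j ,$$
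where $j_0$ is a constant with $R^{j_0}\ge n^{2c}$. The right-hand side is $n^{o(1)}$ and does not depend on $\mathcal K$. ∎

Generate the key by (6), with $K$ uniform and independent of $\pi_0$, and give Eve the coordinate $i=\pi_0(0,1)$. For a query $\phi$, let $\psi(z)$ be the mean of $\phi(y)$ given $z$ in Lemma 11. The function $\psi$ depends on $\pi_0$ but not on $K$. The oracle returns $\phi_0=Q\psi$ whenever this answer is valid, and the exact mean otherwise.

Replacing $\phi$ by $1-\phi$ if necessary, assume $\phi_0\le1/2$. The total variation bound of Lemma 10 gives
$$|\bar\phi-\phi_0|\le p\sum_{q\in\mathbb Z_R}|P_{K+q}\psi-Q\psi|+R^2p^2,$$
where $K+q$ is the shift of every entry of $K$ by $q$. Let $\delta=\max\{1/L,\sqrt{\phi_0/L}\}$. Since $\alpha<2$, we have $\phi_0^{1-1/\alpha}\le L^{1/\alpha}\delta$. By Lemma 14, outside a fraction $Rn^{-c}$ of the values of $K$,
$$|\bar\phi-\phi_0|\le\big(Rp(E_n+1)L^{1/\alpha}+R^2p^2L\big)\delta=o(\delta),$$
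where we used $pL^{1/\alpha}\le p^{\epsilon/4}$.

If $\phi_0\le1/L$, this error is below $1/L$. Otherwise, $\bar\phi=(1+o(1))\phi_0$, so that $\bar\phi(1-\bar\phi)\ge\phi_0/3$. In both cases the answer $\phi_0$ is valid.

Consider the run in which Eve always receives $\phi_0$. Its queries and output are independent of $K$. Take $c$ large compared with the exponent of the number of queries. A union bound then shows that this run coincides with the real one with probability $1-o(1)$. Its output lies in the block of $i$ only if it equals $\pi_0(K_j-K_1,j)$ for some $j\ge2$. This has probability at most $1/R$. ∎

## Appendix D: Proof of the Technical Lemmas

### A. Proof of Lemma 1

Let $c$ be a unit vector supported on $S$, and let $h=(M-I)c$, so that $\langle c,e\rangle=\langle h,x\rangle$. We have $\|h\|_\infty\le\sqrt d\,\vartheta$ and $\|h\|_2\le\|A\|_2\|Ac\|_2+1=O(\sqrt{n/m})$.

Let $\nu_q$ be the squared norm of $h$ on block $q$. By (2), $\nu_q\le n^{-1/2}$. The sum $\Upsilon=\sum_qs_q\nu_q$ has mean $O(1/\beta)=o(1)$, and $\mathbb Ee^{\sqrt n\,\Upsilon}\le e^{2\sqrt n\,\mathbb E\Upsilon}$. Hence $\mathbb P(\Upsilon>\eta')\le e^{-\eta'\sqrt n/2}$ for fixed $\eta'>0$ and large $n$.

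Given activities with $\Upsilon\le\eta'$, sub-Gaussianity yields $\mathbb P(\langle h,x\rangle>z)\le e^{-z^2/(C\eta')}$, where $C$ depends only on the symbol law. A $1/2$-net of the unit sphere of $\mathbb R^S$ then bounds the probability in the lemma by
$$5^{|S|}\Big(e^{-\eta'\sqrt n/2}+e^{-\eta(|S|+\log n)/(4C\eta')}\Big).$$
Since $\eta'$ is arbitrary and $|S|=n^{o(1)}$, this is $n^{-\omega(1)}$. ∎

### B. Proof of Proposition 2

Expand
$$\|u_S\|_2^2=\|x_S+e_S\|_2^2+2\sigma\big\langle M_{SS}^{1/2}(x_S+e_S),g\big\rangle+\sigma^2g^{\mathsf T}M_{SS}\,g .$$
Fix $\eta'>0$. By Bernstein's inequality and Lemma 1, the first term is within $\eta'd$ of $\omega_Sd$ outside a negligible event. Given such an $x$, the second term is a centered Gaussian of variance $O(\sigma^2d)$. By (2) and the chi-squared tail bound, the third term is close to $\sigma^2d$. Each of the last two terms deviates by more than $\eta'd$ with probability at most $2e^{-\Omega(d/(1+\sigma^4))}$, which is negligible. ∎

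### C. Proof of Lemma 9

Keep the first $JL$ columns. In the planted case, the indicators of the planted columns are drawn without replacement from an urn with $L_1$ balls of two colors. By [21, Theorem 4], their law is within $4JL/L_1$ in total variation of the law obtained with replacement. Replacing the parameter $t/L_1$ by $\rho$ costs at most another $JL/L_1$. Both errors vanish by (5).

Let $\mu'=\sqrt2\mu=2b/\sigma$, and let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu',1)$. Map each entry equal to one to a draw from $\varphi_1$. Map each entry equal to zero to a draw from the density proportional to $(\varphi_0-\gamma\varphi_1)_+$. The latter is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$ and at most $n$ trials.

A planted entry is mapped exactly to $\varphi_1$. Up to the failure probability $2^{-n}$ of the sampler, a Bernoulli$(\gamma)$ entry is mapped to a law whose total variation distance from $\varphi_0$ is at most
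$$\int(\gamma\varphi_1-\varphi_0)_+\le\mathbb P\big(\mu'g+\mu'^2/2>\log(1/\gamma)\big)\le\mathbb P\big(g>3\sqrt{\log n}\big)\le n^{-4},$$
where the second inequality is (4). There are at most $NL_1\le n^3$ entries, so the total error vanishes.

Finally, map each resulting column $W$ to the pair $(W\pm g)/\sqrt2$, with a fresh standard Gaussian vector $g$. The two vectors have mean $\mu\chi_\ell\mathbf 1_K$ and independent standard Gaussian noise. ∎
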